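# Budget-Constrained Auctions with Bounded Discounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-constrained auction, the auctioneer may accept bids that add up to more than a bidder's budget and forgive the difference. We ask how much of this discount is needed. Suppose that no single bid exceeds the bidder's budget, and that each discount is limited to $\delta$ times the budget. For every $\delta\le \frac12+10^{-13}$, we give a deterministic polynomial-time algorithm that earns a fraction $(1+\delta)/2$ of the optimal revenue with *unlimited* discounts. No algorithm can guarantee a larger fraction, whatever its running time. Thus the fraction $3/4$ can be guaranteed exactly when $\delta\ge 1/2$, and a larger one exactly when $\delta>1/2$. Stocks and quantity limits may be arbitrary integers written in binary. The standard linear relaxation is too weak for this result. We determine its integrality gap for every $\delta$, and find that it reaches $3/4$ only at $\delta=9/16$.

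**Keywords:** auctions, budgeted allocation, discounts, approximation algorithm, rounding.

## 1 Introduction

When many items are sold at once, a bidder may win more than he can pay for. Garg, Kumar and Pandit [7] studied a format that removes this risk. Each bidder declares a budget, and the auctioneer may grant him a *discount* that brings the total of his winning bids down to that budget. They earned a fraction $0.618$ of the optimal revenue, using discounts of up to $0.618$ times the budget. They also suggested that discounts are the reason for their improvement over the fraction $1/2$ then known for generalized assignment.

Discounts have a cost. A seller of public assets may be unable to justify prices far below the winning bids. It is therefore natural to ask how large the discounts must be if a given fraction of the optimal revenue is to be earned in polynomial time.

Later work has left discounts unrestricted and has concentrated on unit stocks, where the problem is called *maximum budgeted allocation*. The guarantee was raised to $1-1/e$ by Andelman and Mansour [1] and to $2/3$ by Azar et al. [2]. Srinivasan [12] and Chakrabarty and Goel [4] reached $3/4$, the integrality gap of the standard relaxation. The best published guarantee is $3/4+c$ for a small constant $c>0$. It is due to Kalaitzis [9], who rounds the configuration LP and builds on [10]. Beating $15/16$ is NP-hard [4], and so is beating $227/243$ under the Unique Games Conjecture [13].

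Formally, the *budget-constrained auction problem* (BCAP) has $N$ bidders and $M$ items. Item $j$ has a stock of $Q_j$ units. Bidder $i$ has budget $D_i>0$ and bids $b_{i,j}\ge0$ per unit for up to $q_{i,j}\le Q_j$ units of item $j$. The problem is

$$\max\ \sum_i\Big(\sum_j b_{i,j}x_{i,j}-d_i\Big)$$

over integers $x_{i,j}$ and discounts $d_i\ge0$, subject to $\sum_j b_{i,j}x_{i,j}-d_i\le D_i$ and

$$\sum_i x_{i,j}\le Q_j,\qquad 0\le x_{i,j}\le q_{i,j}. \tag{1}$$

Let $OPT$ be its optimal value. We call a solution *$\delta$-bounded* if $d_i\le\delta D_i$ for every $i$. **We assume throughout that $b_{i,j}\le D_i$.** With unlimited discounts this loses no generality. With bounded discounts some such assumption is needed, since a bid above $(1+\delta)D_i$ can never be accepted.

Our main result (Theorems 2 and 3) is the following.

> For every rational $0\le\delta\le\delta_0:=\frac12+10^{-13}$, a $\delta$-bounded solution with revenue at least $\frac{1+\delta}2\,OPT$ can be found in deterministic polynomial time. For any larger fraction, there are instances in which no $\delta$-bounded solution attains it.

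One might expect to lose twice, once for bounding the discounts and once for computing efficiently. Indeed, discarding items from an $\alpha$-approximate solution of BCAP gives the guarantee $\alpha(1+\delta)/2$, which is about $0.56$ for $\alpha\approx3/4$ and $\delta=1/2$. Our result shows that for $\delta\le\delta_0$ the second loss can be avoided entirely.

The constant $10^{-13}$ is not optimized, and we do not claim to improve the constant $c$ of [9]. Its role is to show that $3/4$ can be beaten efficiently as soon as the discount bound allows it to be beaten at all. We also know of no earlier guarantee above $3/4$ for BCAP with general stocks and quantity limits, even with unlimited discounts. Some restriction on $\delta$ is necessary: by [4], the result fails for $\delta>7/8$ unless P = NP.

We also show (Theorems 1 and 4) that the standard relaxation, compared with $\delta$-bounded solutions, has integrality gap exactly

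$$\gamma(\delta)=\begin{cases}(1+\delta)/2, & 0\le\delta\le 1/3,\\ 2\sqrt{\delta(1+\delta)}-2\delta, & 1/3\le\delta\le 9/16,\\ 3/4, & \delta\ge 9/16.\end{cases}$$

For example, $\gamma(1/2)=\sqrt3-1<3/4$. For $\delta>1/3$ we therefore need new valid inequalities.

At $\delta=0$ the problem is a special case of generalized assignment, and our guarantee is the classical $1/2$ [11, 5]. There a fraction above $1-1/e$ is known against a weaker benchmark, the best solution without discounts [6].

Our basic rounding is a form of that of Shmoys and Tardos [11]. Kalaitzis [9] showed that, with unlimited discounts, it gives each bidder $3/4$ of his fractional revenue in expectation. From [9, 10] we take the description of the bidders for whom this is tight. From [9] we also take the bound adapted in Lemma 9 and the idea of randomly shifting big and small items between bidders. The new ingredients are the inequalities (3), the analysis under a discount bound, and an exchange that helps all the tight bidders at once.

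### 1.1 Paper Outline

Section 2 gives the relaxation and the algorithm. Section 3 describes the procedures that the algorithm calls, and Section 4 bounds the revenue. Appendix A contains the matching upper bounds.

## 2 The Algorithm

Write $h=(1+\delta)/2$, $\beta_{i,j}=b_{i,j}/D_i\in[0,1]$ and $u^+=\max(u,0)$. From now on, bids and payments are measured as fractions of the bidder's budget. A *fractional allocation* is a real vector $x$ satisfying (1). The standard relaxation LP1 maximizes $\sum_i D_ir_i$ subject to (1) and

$$0\le r_i\le1,\qquad r_i\le\sum_j\beta_{i,j}x_{i,j}. \tag{2}$$

Our relaxation LP2 adds two groups of constraints. For $\tau\in[\frac12,1]$, let

$$g_\tau(\beta)=\min(\beta,1-\tau)+(\beta-\tau)^+ .$$

This removes from a bid the part lying between $1-\tau$ and $\tau$. For each bidder $i$ and each $\tau\in\{\beta_{i,1},\dots,\beta_{i,M}\}$ with $\tau>1/2$, we require

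$$r_i\le 2\tau-1+\sum_j g_\tau(\beta_{i,j})\,x_{i,j}. \tag{3}$$

Item $j$ is *big* for bidder $i$ if $\beta_{i,j}>3/4$, and *small* otherwise. The second group, needed only for $\delta>1/2$, has new variables $a_i$ and $y_{i,j}$:

$$r_i\le a_i+\sum_{j\text{ small}}\beta_{i,j}y_{i,j},\qquad 0\le a_i\le\min\Big(1,\sum_{j\text{ big}}x_{i,j}\Big),\qquad 0\le y_{i,j}\le\min\big(x_{i,j},(1-a_i)q_{i,j}\big). \tag{4}$$

**Lemma 1.** *The optimal value of LP2 is at least $OPT$.*

*Proof.* Let $x$ be integral and put $r_i=\min(1,\sum_j\beta_{i,j}x_{i,j})$. For $\beta\le1-\tau$ we have $g_\tau(\beta)=\beta$. For larger $\beta$ we have $g_\tau(\beta)\ge\max(1-\tau,\ \beta-(2\tau-1))$. So if bidder $i$ receives at most one unit with a bid above $1-\tau$, the right side of (3) is at least $\sum_j\beta_{i,j}x_{i,j}$. If he receives two or more, it is at least $1$.

For (4), take $a_i=1$ and $y_{i,j}=0$ if he receives a big item. Otherwise take $a_i=0$ and $y_{i,j}=x_{i,j}$. ∎

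The algorithm, shown in Figure 1, uses three procedures. The procedure *round* writes a fractional allocation as a convex combination of integral ones. The procedure *trim* discards units to make an integral allocation $\delta$-bounded. For $\delta\le1/2$ these two suffice.

For $\delta>1/2$, certain *critical* bidders may pay too little. The procedure *exchange* then produces further fractional allocations that favour them, starting from a part of each one's allocation called his *core*. Cores are defined in Section 3.3, and critical bidders in Section 4.3.

```
algorithm bounded_discount_auction(δ)
begin
s1:   Let (x, r, a, y) be an optimal solution of LP2
s2:   Record trim(A) for every allocation A in round(x)
      if (δ > 1/2)
s3.1:     Find the critical bidders, and a core for each
s3.2:     for every outcome x' of exchange
              Record trim(A) for every allocation A in round(x')
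      end if
s4:   Return the recorded solution of largest revenue
end
```

**Fig. 1.** The algorithm

## 3 Obtaining Bounded Solutions

### 3.1 Rounding

Order the items of each bidder by nonincreasing bid. A *prefix sum* of bidder $i$ is the sum of $x_{i,j}$ over an initial segment of his order. The next lemma is standard; compare [11] and [3].

**Lemma 2.** *Given a fractional allocation $x$, one can compute in polynomial time a distribution with mean $x$ on polynomially many integral allocations. In each of them, every entry, every prefix sum and every sum $\sum_i x_{i,j}$ is the floor or the ceiling of its value in $x$.*

*Proof.* Build a network as follows. For bidder $i$ with order $j_1,\dots,j_M$, run a path from the source through nodes $(i,M),(i,M-1),\dots,(i,1)$. Join $(i,k)$ to item $j_k$, and join every item to the sink. Then $x$ defines a flow whose arc values are exactly the listed quantities.

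Bound each arc by the floor and the ceiling of its value. The resulting flow polytope is integral, and a point in it can be decomposed into polynomially many vertices in polynomial time [8]. These vertices satisfy (1) because $Q_j$ and $q_{i,j}$ are integers. ∎

We call this distribution *round*$(x)$. Fix a bidder, drop the index $i$, and number the items in his order. Let $X_1\ge X_2\ge\cdots$ be his bids on the units that he receives, padded with zeros. Put $\sigma=\sum_kX_k$, so that $\mathbb E\sigma=\sum_j\beta_jx_j$.

For $k\ge1$, let $t_k=\beta_j$ for the least $j$ with $x_1+\dots+x_j\ge k$, and let $t_k=0$ if there is no such $j$. The *base load* of the bidder is $\ell=\sum_kt_k$. It is not random.

**Lemma 3.**

(a) *In every outcome, $X_k\ge t_k\ge X_{k+1}$ for all $k$. Hence $\ell\le\sigma\le\ell+X_1$, $X_2\le\ell$ and $X_3\le\ell/2$.*

(b) *With $n(v)=\sum_{j:\beta_j>v}x_j$, we have $\mathbb E[X_1+\dots+X_k]=\int_0^1\min(k,n(v))\,dv$.*

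*Proof.* (a) Let $j$ be the index defining $t_k$. The bidder receives at least $k$ units of items $1,\dots,j$, and at most $k$ units of items $1,\dots,j-1$. If there is no such $j$, he receives at most $k$ units in all.

(b) Let $\hat n(v)$ be the number of his units with a bid above $v$. Then $X_1+\dots+X_k=\int_0^1\min(k,\hat n(v))\,dv$. The variable $\hat n(v)$ has mean $n(v)$ and equals its floor or ceiling. Between these two integers, $\min(k,\cdot)$ is linear. ∎

### 3.2 Trimming

Let $0\le\delta\le1$. For each bidder, the procedure *trim* considers the two sequences

$$(X_1,X_2,X_3,\dots)\qquad\text{and}\qquad(X_1,X_3,X_4,\dots).$$

In each it takes the longest prefix with total at most $1+\delta$. It sells him the prefix with the larger total $T$ and charges

$$V=\min(1,T).$$

His discount is $(T-1)^+\le\delta$. Note that $V\le\min(1,\sigma)$, and that $V$ is nondecreasing in $\delta$. We call an outcome *blocked* for this bidder if $X_1+X_2>1+\delta$.

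**Lemma 4.**

(a) *$V\ge X_1$ and $V\ge\min(\sigma,h)$. If $\sigma\le1+\delta$, then $V=\min(1,\sigma)$.*

(b) *If the outcome is not blocked, and $X_3\le\delta$ or $\delta\ge1/2$, then $V=\min(1,\sigma)$.*

(c) *If $X_3\le\delta$, then $V\ge\min(1,\sigma-X_2)$.*

*Proof.* Both prefixes contain $X_1$. Suppose that one of them stops just before a unit $X_k>0$. Its total then exceeds $1+\delta-X_k$ and is at least $X_k$, so it exceeds $h$. This gives (a).

In (b), the first prefix can stop only before some $X_k$ with $k\ge3$. If $X_3\le\delta$, its total then exceeds $1$. If $X_3>\delta\ge1/2$, then already $X_1+X_2>1$. The argument for $X_3\le\delta$, applied to the second prefix, gives (c). ∎

### 3.3 Exchanges

Let $\theta=0.499$ and $\bar\beta_{i,j}=\min(\beta_{i,j},1/2)$. A *core* of bidder $i$ in $x$ is a vector $z_i$ with

$$0\le z_{i,j}\le\min(x_{i,j},\,q_{i,j}/2),\qquad\sum_{j\text{ big}}z_{i,j}=\theta,\qquad\sum_{j\text{ small}}\bar\beta_{i,j}z_{i,j}=\theta.$$

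Let $K$ be a set of bidders with given cores. We perturb the cores so that a bidder who gains big items tends to lose small ones, and conversely.

Add a dummy bidder $0$ who holds $z_{0,j}=Q_j-\sum_{i\in K}z_{i,j}$ of item $j$. For each item $j$, divide a circle of circumference $Q_j$ into half-open arcs of lengths $z_{i,j}$, for $i\in K\cup\{0\}$. Let $w^j_{i,k}$ be the measure of the set of points in the arc of $i$ whose antipodes lie in the arc of $k$. Then $w^j_{i,k}=w^j_{k,i}$. For $i\in K$ the arc has length at most $Q_j/2$, so

$$\sum_{k\ne i}w^j_{i,k}=z_{i,j}.$$

For $i\in K$, put $e_{i,j}=1$ if $j$ is big for $i$, and $e_{i,j}=-1$ otherwise. Put $e_{0,j}=0$. Take pairwise independent uniform signs $\pi_i$ and $\omega_{i,k}$, for $i<k$ in $K\cup\{0\}$, and let $\omega_{k,i}=-\omega_{i,k}$. Parities of distinct nonempty subsets of $O(\log N)$ fair bits provide such signs on a sample space of polynomial size.

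The procedure *exchange* sets $x'_{i,j}=x_{i,j}/2$ for each real bidder $i\notin K$. For $i\in K$ it sets

$$x'_{i,j}=z_{i,j}+\frac19\sum_{k\ne i}w^j_{i,k}\big(e_{i,j}\pi_i-e_{k,j}\pi_k+e_{i,j}e_{k,j}\,\omega_{i,k}\big). \tag{5}$$

The first term in the bracket is the move of bidder $i$, and the second compensates for the move of his partner $k$. The third cancels the correlation that the second would create between the big and the small items of $i$.

**Lemma 5.** *Every outcome $x'$ is a fractional allocation. For $i\in K$, let $A=\sum_{j\text{ big}}x'_{i,j}$ and $S=\sum_{j\text{ small}}\bar\beta_{i,j}x'_{i,j}$. Then $A\le1$ and $S\le(1+A)/2$ in every outcome. Moreover, $\mathbb Ex'_{i,j}=z_{i,j}$ and*

$$\mathbb E[A+(1-A)S]=2\theta-\theta^2+\theta^2/81 .$$

*Proof.* For $i\in K$ we have $\mathbb Ex'_{i,j}=z_{i,j}$ and $|x'_{i,j}-z_{i,j}|\le z_{i,j}/3$. In particular $0\le x'_{i,j}\le q_{i,j}$.

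The summand in (5) is antisymmetric in $i$ and $k$, so transfers within $K$ cancel. The bidders of $K$ take at most $z_{0,j}/9$ from the dummy. The other bidders receive at most $z_{0,j}/2$ in total, since the cores are dominated by $x$. Hence the stock constraints hold.

Both $A$ and $S$ lie in $[2\theta/3,4\theta/3]$. As $\theta\le1/2$, this gives $A\le1$ and $S\le\frac12+\frac\theta3\le(1+A)/2$.

Finally, let $P_k=\sum_{j\text{ big}}w^j_{i,k}e_{k,j}$ and $R_k=\sum_{j\text{ small}}\bar\beta_{i,j}w^j_{i,k}e_{k,j}$, where big and small refer to bidder $i$. Then

$$9(A-\theta)=\theta\pi_i-\sum_{k\ne i}P_k(\pi_k-\omega_{i,k}),\qquad 9(S-\theta)=-\theta\pi_i-\sum_{k\ne i}R_k(\pi_k+\omega_{i,k}).$$

Distinct signs here are uncorrelated, and $(\pi_k-\omega_{i,k})(\pi_k+\omega_{i,k})=0$. So $\mathbb E[(A-\theta)(S-\theta)]=-\theta^2/81$, and the formula follows. ∎

## 4 Correctness and Performance

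We bound the expected payment of each bidder separately. We continue to drop the index $i$, so that $r$ is the bidder's variable in the relaxation. The main tool is a line lying below his payment.

**Lemma 6.** *Let $0\le\ell<\rho<1$ and $\ell(1-\ell)\le1-\rho$. Put*

$$\lambda=\frac{\rho-\ell}{1-\ell},\qquad\Lambda(u)=\rho+\lambda(u-1).$$

*Then $0\le\lambda\le\rho$, and $\Lambda(u)\le\min(1,u)$ for $u\in[\ell,1+\ell]$. Also, $\mathbb E\Lambda(Y)\ge\rho r$ whenever $\mathbb EY\ge r$ and $r\le1$.*

*Proof.* The bounds on $\lambda$ are immediate. We have $\Lambda(\ell)=\ell$, and $\Lambda(1+\ell)\le1$ is equivalent to $\ell(1-\ell)\le1-\rho$. The bound on the interval follows by concavity of $\min(1,u)$. Lastly, $\mathbb E\Lambda(Y)\ge\rho-\lambda(1-r)\ge\rho r$. ∎

### 4.1 The Standard Relaxation

For $\delta\le9/16$, define

$$G(s)=s+\frac{\delta(1+\delta)}s-2\delta .$$

This function is convex, and $G(h)=h$. Its minimum on $[h,1]$ is attained at $h$ if $\delta\le1/3$, and at $\sqrt{\delta(1+\delta)}$ otherwise. Hence

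$$\gamma(\delta)=\min_{h\le s\le1}G(s)\le h. \tag{6}$$

Also, $\gamma$ is nondecreasing and $\gamma(9/16)=3/4$.

**Theorem 1.** *Let $\delta\le9/16$, and let $(x,r)$ be feasible for LP1. After rounding and trimming, every bidder has $\mathbb EV\ge\gamma(\delta)\,r$.*

*Proof.* Let $\rho=\gamma(\delta)$. If $\ell\ge\rho$, then $V\ge\min(\sigma,h)\ge\rho$ in every outcome. Otherwise Lemma 6 applies, since $\rho\le3/4$, and it suffices to show that $V\ge\Lambda(\sigma)$.

If $\sigma\le1+\delta$, then $V=\min(1,\sigma)\ge\Lambda(\sigma)$. Suppose that $\sigma>1+\delta$. Then $\delta<\ell<h$, so $s=1+\delta-\ell$ lies in $(h,1)$. We have $V\ge X_1\ge\sigma-\ell$, and $u-\ell-\Lambda(u)$ increases with $u$. Evaluating at $u=1+\delta$ gives

$$V-\Lambda(\sigma)\ge s-\rho-\lambda\delta=\frac{s\,(G(s)-\rho)}{1-\ell}\ge0 .\qquad∎$$

### 4.2 Discounts up to Half the Budget

From now on $(x,r,a,y)$ is feasible for LP2. The next lemma is used here with $\rho=h$, and in Section 4.3 with $\rho>h$.

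**Lemma 7.** *Let $\delta\ge1/3$, $h\le\rho<1$ and $\ell(1-\ell)\le1-\rho$. Suppose that $\rho=h$ or $\delta\ge1/2$. Then*

$$\mathbb EV+(\rho-h)\Pr[\text{blocked}]\ge\rho r .$$

*In particular, $\mathbb EV\ge hr$ for every bidder when $1/3\le\delta\le1/2$.*

*Proof.* First let $\ell\ge\rho$. If $\rho=h$, then $V\ge h$ by Lemma 4(a). If $\delta\ge1/2$, an unblocked outcome has $V=\min(1,\sigma)\ge\rho$, and a blocked outcome has $V\ge X_1>h$. In both cases the claim follows.

Now let $\ell<\rho$. The hypotheses imply $\rho\le2\delta$, so $X_3\le\ell/2\le\delta$. Put

$$\tau=\max(t_1,\tfrac12),\qquad Y=X_1+\sum_{k\ge2}\min(X_k,1-\tau).$$

If $\tau=1/2$, then $Y=\sigma$. Otherwise $X_1\ge\tau\ge X_2$, and so $Y=2\tau-1+\sum_kg_\tau(X_k)$. By (2) or (3), respectively, $\mathbb EY\ge r$.

For $k\ge2$ we have $t_k\le t_1$ and $t_1+t_k<1$, so $t_k\le1-\tau$. Hence $\ell\le Y\le\sigma\le1+\ell$. With $\Lambda$ as in Lemma 6, it follows that $\Lambda(Y)\le\min(1,Y)$. We consider the two kinds of outcome.

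*Case 1: the outcome is not blocked.* By Lemma 4(b), $V=\min(1,\sigma)\ge\Lambda(Y)$.

*Case 2: the outcome is blocked.* Then $\ell\ge X_2>\delta$. We claim that $\ell\ge2\rho-1$, which is equivalent to $\lambda\le1/2$. If $\rho=h$, then $2\rho-1=\delta$. If $\delta\ge1/2$, then $1-\rho\ge\ell(1-\ell)\ge(1-\ell)/2$. This proves the claim.

Let $u=\sigma-X_2$. The definition of $Y$ gives $u\ge Y-1+\tau$. Blocking gives $u\ge X_1>2h-\tau$. Averaging these, $u>h+(Y-1)/2$. Also $u\ge X_1>h$. Since $0\le\lambda\le1/2$, we obtain $u\ge h+\lambda(Y-1)$. By Lemma 4(c),

$$V+\rho-h\ge\min(1,\ u+\rho-h)\ge\Lambda(Y).$$

Taking expectations and applying Lemma 6 proves the inequality. For $\delta\le1/2$ and $\rho=h$, the condition $\ell(1-\ell)\le1-\rho$ holds for every $\ell$. ∎

### 4.3 Beyond Half the Budget

Let $1/2<\delta\le\delta_0$, and put

$$\xi=10^{-5},\qquad p=\xi^2,\qquad\rho=\frac h{1-p}.$$

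Since $(1-\xi^2)(\frac34+\xi^2)>\frac34+10^{-13}>h$, we have $\rho\le\frac34+\xi^2$. A bidder is *critical* if, under *round*$(x)$,

$$|\ell-\tfrac12|<\xi\qquad\text{and}\qquad\mathbb EV<\rho r .$$

The algorithm calls *exchange* with $K$ equal to the set of critical bidders. The next lemma shows that it can do so.

**Lemma 8.** *Every critical bidder has a core $z$, computable in polynomial time, with $\sum_{j\text{ big}}(1-\beta_j)z_j\le16\xi$.*

*Proof.* Let $U_0=\sigma-\frac12+\xi$, $U_1=\frac32+\xi-\sigma$ and $U=\min(U_0,U_1)$. These are nonnegative by Lemma 3(a).

An unblocked outcome has $V=\min(1,\sigma)$. A blocked outcome has $V\ge X_1>\frac32-\ell>1-\xi$. So in every outcome

$$V\ge\min(1,\sigma)-\xi=\tfrac14+\tfrac12\sigma+\tfrac12U-\tfrac32\xi .$$

Comparing this with $\mathbb EV<\frac34r+\xi^2$ gives

$$\mathbb EU+(\mathbb E\sigma-r)+\tfrac12(1-r)<4\xi .$$

All three terms are nonnegative. Hence $\mathbb EU\le4\xi$, $\mathbb E\sigma\le1+4\xi$ and $r\ge1-8\xi$.

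As $X_2\le\ell<3/4$, only $X_1$ can be big. Let $I\in\{0,1\}$ indicate that it is. If $I=0$, then $\sigma\le\frac34+\ell$, so $U_1\ge1/4$. If $I=1$, then $\sigma>\frac34$, so $U_0\ge1/4$. Since $U_0+U_1=1+2\xi$, in both cases $U_I\le4U$.

We now use $\sigma\le X_1+\ell$, $X_2<\frac12+\xi$ and $X_3<\frac12$. Checking $I=0$ and $I=1$ separately gives

$$I\le\sigma-\tfrac12+U_I+\xi,\qquad I(1-X_1)\le U_I,$$

$$\sigma-IX_1\le\tfrac12+U_I+\xi,\qquad\sum_{k:\,X_k\le3/4}(X_k-\tfrac12)^+\le U_I+\xi .$$

Taking expectations, with $\mathbb EU_I\le16\xi$, we obtain respectively

$$\sum_{\text{big}}x_j\le\tfrac12+21\xi,\qquad\sum_{\text{big}}(1-\beta_j)x_j\le16\xi,$$

$$\sum_{\text{small}}\beta_jx_j\le\tfrac12+17\xi,\qquad\sum_{\text{small}}(\beta_j-\bar\beta_j)x_j\le17\xi .$$

Constraint (4) gives $1-8\xi\le a+\sum_{\text{small}}\beta_jy_j$. The third bound then yields $a\ge\frac12-25\xi$, and hence $y_j\le(\frac12+25\xi)q_j$. The first and fourth bounds yield $\sum_{\text{small}}\bar\beta_jy_j\ge\frac12-46\xi$.

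Thus $(1-50\xi)y_j\le q_j/2$ for each small $j$, and

$$\sum_{\text{small}}\bar\beta_j(1-50\xi)y_j\ge\tfrac12-71\xi\ge\theta .$$

Scale $(1-50\xi)y$ down until this sum equals $\theta$. This is the small part of $z$.

Since $\sum_{\text{big}}x_j\ge a\ge\theta$, we can also scale the big part of $x$ down to total $\theta$. Each positive entry is then at most $\theta\le q_j/2$. The second bound gives the stated inequality. ∎

The next lemma adapts Corollary 1 of [9] to bounded discounts.

**Lemma 9.** *Let $\delta\ge1/2$, and let $x'$ be a fractional allocation. Suppose that a bidder has $A=\sum_{\text{big}}x'_j\le1$ and $S=\sum_{\text{small}}\bar\beta_jx'_j\le(1+A)/2$. Then, under round$(x')$,*

$$\mathbb EV\ge\sum_{\text{big}}\beta_jx'_j+(1-A)S .$$

*Proof.* Here $X_k$ and $t_k$ refer to $x'$. The bidder receives at most one big unit. Let $I$ indicate that he receives one. Then $\mathbb EI=A$ and $\mathbb E[IV]\ge\mathbb E[IX_1]=\sum_{\text{big}}\beta_jx'_j$.

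Let $Z$ be the sum of $\min(X_k,\frac12)$ over his small units, so that $\mathbb EZ=S$. Let $m=\sum_k\min(t_k,\frac12)$. By Lemma 3(a), $Z\le m$ when $I=1$, and $m\le Z\le m+\frac12$ when $I=0$. When $I=0$ the outcome is not blocked, so $V\ge\min(1,Z)$.

If $m\ge S$, then $V\ge S$ whenever $I=0$, and we are done. If $m<S$, then $m+(1-A)/2\le1$. So $V\ge m+(1-A)(Z-m)$ whenever $I=0$. Moreover, $\mathbb E[(1-I)(Z-m)]\ge\mathbb E[Z-m]=S-m$. Hence

$$\mathbb E[(1-I)V]\ge(1-A)m+(1-A)(S-m)=(1-A)S .\qquad∎$$

**Lemma 10.** *Let $V$ be a bidder's payment under round$(x)$. Let $V'$ be his payment under round$(x')$, where $x'$ is the random outcome of exchange. Then*

$$(1-p)\,\mathbb EV+p\,\mathbb EV'\ge hr .$$

*Proof.* There are three cases.

*Case 1: $\mathbb EV\ge\rho r$.* The claim follows from $(1-p)\rho=h$.

*Case 2: $|\ell-\frac12|\ge\xi$.* The bidder is not critical, so he holds half of his original allocation in $x'$. Let $X_k$ and $n(v)$ refer to $x$. By Lemmas 4(a) and 3(b),

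$$\mathbb EV'\ge\int_0^1\min\Big(1,\frac{n(v)}2\Big)\,dv=\tfrac12\,\mathbb E[X_1+X_2]\ge h\Pr[\text{blocked}].$$

Lemma 7 applies, because $\ell(1-\ell)\le\frac14-\xi^2\le1-\rho$. Since $ph=(1-p)(\rho-h)$, we get

$$(1-p)\,\mathbb EV+p\,\mathbb EV'\ge(1-p)\big(\mathbb EV+(\rho-h)\Pr[\text{blocked}]\big)\ge hr .$$

*Case 3: the bidder is critical.* Lemma 7 for discount bound $1/2$, together with the monotonicity of $V$ in $\delta$, gives $\mathbb EV\ge\frac34r$. By Lemmas 5, 8 and 9,

$$\mathbb EV'\ge\mathbb E[A+(1-A)S]-\sum_{\text{big}}(1-\beta_j)z_j\ge2\theta-\theta^2+\frac{\theta^2}{81}-16\xi>0.751 .$$

As $r\le1$, the mixture is at least $(\frac34+0.001p)\,r=(\frac34+10^{-13})\,r\ge hr$. ∎

**Theorem 2.** *Suppose that $b_{i,j}\le D_i$ for all $i,j$, and let $0\le\delta\le\frac12+10^{-13}$ be rational. The algorithm of Figure 1 runs in deterministic polynomial time and returns a $\delta$-bounded solution with revenue at least $\frac{1+\delta}2\,OPT$.*

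*Proof.* Every recorded solution is feasible and $\delta$-bounded. We have exhibited a distribution on the recorded solutions under which each bidder $i$ pays at least $hD_ir_i$ in expectation. This is Theorem 1 for $\delta\le1/3$, Lemma 7 for $1/3\le\delta\le1/2$, and Lemma 10 for $\delta>1/2$. By Lemma 1, the best recorded solution earns at least $h\sum_iD_ir_i\ge h\cdot OPT$.

LP2 has $O(NM)$ variables and constraints. All the distributions used have polynomial support, so $\mathbb EV$ can be computed exactly. Trimming, and the computation of $\ell$, can treat all units of an item together by integer arithmetic. The running time is therefore polynomial in the binary length of the input. ∎

For $\delta>\delta_0$, running the algorithm with $\delta_0$ gives the fraction $(1+\delta_0)/2>3/4$. We leave open how far beyond $\delta_0$ the fraction $(1+\delta)/2$ remains attainable in polynomial time.

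## A Tightness of the Bounds

**Theorem 3.** *For $0\le\delta<1$ and $\varepsilon>0$, there is an instance with $b_{i,j}\le D_i$ in which every $\delta$-bounded solution earns at most $(\frac{1+\delta}2+\varepsilon)\,OPT$.*

*Proof.* We may assume that $h+\varepsilon\le1$. A single bidder with budget $1$ bids $h+\varepsilon$ on each of two items of unit stock, so $OPT=1$. Selling both needs a discount of at least $\delta+2\varepsilon$. Hence a $\delta$-bounded solution sells at most one. ∎

Our algorithm gives a discount only to bidders who pay their whole budget. Its total discount is therefore at most $\delta$ times its total revenue. The same example shows that the fraction in Theorem 2 remains optimal if only this aggregate bound is imposed.

**Theorem 4.** *For every $\delta\ge0$, the infimum over instances with $b_{i,j}\le D_i$ of the ratio between the best $\delta$-bounded revenue and the value of LP1 is $\gamma(\delta)$. This holds even for unit stocks.*

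*Proof.* Theorem 1 gives the lower bound; for $\delta>9/16$, apply it with $9/16$.

For the upper bound, take rationals $0<t<s\le1$ such that $s+t>1+\delta$ or $s=1$. Choose $N$ so that $n=N(1-t)/s$ is an integer, and note that $n<N$. There are $N$ bidders with budget $1$. Each bids $t$ on a private item and $s$ on each of $n$ common items. All stocks are $1$. Giving each bidder his private item and a $1/N$ share of every common item shows that LP1 has value $N$.

In a $\delta$-bounded solution, a bidder who holds a common item pays at most $s$. This is clear if $s=1$, and otherwise he can hold no second item on which he bids. Every other bidder pays at most $t$. The revenue is therefore at most

$$ns+(N-n)t=N\Big(1-\frac{t(1-t)}s\Big).$$

Taking $(s,t)=(1,\frac12)$ gives the ratio $3/4$ for every $\delta$. For $\delta\le9/16$, take a rational $s\in(h,1]$ and let $t$ decrease to $1+\delta-s$. The bound on the ratio then tends to $G(s)$. By (6), the infimum of these values is $\gamma(\delta)$. ∎
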